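# Resolution Limits for the Small Eigenvalues of a High-dimensional Integrated Covariance Matrix under Asynchronous Trading

Claude

*Autonomous unpublished manuscript*

**Summary.** Chakrabarti and Sen link the spectrum of the high-dimensional Hayashi–Yoshida estimator to that of the integrated covariance matrix. We determine how close to the origin such a link can reach, whatever estimator is used. Let $p$ log prices form a driftless Brownian motion with constant covariance $0\preceq\Sigma\preceq I$. They are observed without noise at independent Poisson times of known intensity $n$, where $p\to\infty$, $p=O(n)$ and $\log n=o(p)$. The smallest eigenvalue that can be told from zero is of order $(p/n)^2$. If all nonzero eigenvalues are at least $\varepsilon$, the normalized rank can be estimated consistently if and only if $\varepsilon\gg(p/(n\log p))^2$. The same holds for the normalized log-determinant when $\Sigma$ is nonsingular. With $n\ge p$ synchronous observations neither threshold exists. We also treat nearly synchronous schemes and refresh-time sampling.

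**Keywords:** Asynchronicity, Integrated covariance, Spectral distribution, Rank, Minimax lower bound.

## 1 Introduction

Different stocks trade at different instants, and this distorts correlations computed from intraday prices [1]. The estimator of Hayashi and Yoshida [2] removes the bias entry by entry. When the number $p$ of stocks is comparable to the number $n$ of observations per stock, however, an unbiased matrix still has a distorted spectrum. For synchronous data this distortion was studied by Zheng and Li [3], Heinrich and Podolskij [4] and, with noise, Xia and Zheng [5]. Chakrabarti and Sen [6] obtained a Marčenko–Pastur type limit for the Hayashi–Yoshida matrix, assuming that it is close to a weighted sample covariance matrix. They also noted in simulations that it need not be positive definite.

That observation concerns the bottom of the spectrum, which describes redundant assets and the best available hedges. For $p<n$ the Marčenko–Pastur relation keeps zero eigenvalues at zero and changes the others by bounded factors. One may hope that a sharper theorem, or a better estimator, would restore this property for asynchronous data. We show that this is impossible, and we find the exact order of the loss.

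We work with a driftless Brownian motion whose constant covariance satisfies $0\preceq\Sigma\preceq I$. Take independent Poisson clocks of known intensity $n$, with $p=O(n)$ and $\log n=o(p)$. The table shows the smallest $\varepsilon$ for which each problem can be solved.

| Problem | Synchronous, $n\ge p$ | Poisson clocks |
|---|---|---|
| Test singularity against $\lambda_{\min}\ge\varepsilon$ | any $\varepsilon>0$ | $\varepsilon\asymp(p/n)^2$ |
| Test rank $\le\alpha p$ against $\lambda_{\min}\ge\varepsilon$, for fixed $\alpha\in(0,1)$ | any $\varepsilon>0$ | $\varepsilon\asymp(p/(n\log p))^2$ |
| Estimate $p^{-1}\log\det\Sigma$ consistently, given $\lambda_{\min}\ge\varepsilon$ | any $\varepsilon>0$ | $\varepsilon\gg(p/(n\log p))^2$ |

For example, let $n=1000p$. Asymptotically, no test does better than guessing between a market of rank at most $p/100$ and one whose condition number is $O(\log^2p)$. The lower bounds need only a bound on the number of trades and a bound on the fraction of stocks that trade in any short window.

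We know of no earlier bounds of this kind. Tests for the rank of a volatility matrix [7, 8] concern synchronous data in fixed dimension. The efficiency theory for asynchronous diffusions [9] assumes a fixed dimension and a nondegenerate covariance. High-dimensional results on the log-determinant [10] and on the spectrum [11] assume complete observation vectors.

Several of our tools are borrowed. Xia and Zheng [5, Section 2.4] suggested treating stale prices as noisy prices. The pairing of Chebyshev polynomials with moment-matching priors comes from the work of Wu and Yang [12] on support size. The second-moment method for a weak spike follows [13, 14], and Lemma 1 is a form of the erasure robustness of Gaussian frames [15]. The upper bound uses pre-averaging [16] and a symmetrized version of the cycle statistics of Kong and Valiant [11]. The main new step is to show that asynchronicity turns a low-rank part of the market into noise in *every* direction (Lemma 2 and Step 2 of the proof of Theorem 1).

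Section 2 describes the model and Section 3 the spectral quantities. Section 4 proves the lower bounds and Section 5 the matching upper bounds. Section 6 applies them to particular sampling schemes, and Section 7 concludes. The lemmas are in the Appendix.

## 2 Integrated Covariance Matrix and Asynchronous Observations

The log prices are
$$X_t=\Sigma^{1/2}W_t,\qquad 0\le t\le1,$$
where $W$ is a standard Brownian motion in $\mathbb R^p$. The integrated covariance matrix is therefore $\Sigma$. Stock $i$ is observed at time $0$ and on a finite set $\mathcal T_i\subset(0,1]$ of *ticks*. The ticks are independent of $W$, and their law does not involve $\Sigma$. An estimator may use all the times and prices.

Two parameters describe the sampling. The integer $n$ measures the number of ticks per stock. The number $\delta\in(0,1]$ measures the displacement between the ticks of different stocks, in units of $1/n$. Both may depend on $p$, and all limits are taken as $p\to\infty$. The basic scale is
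$$\tau=\delta\,(p/n)^2. \tag{1}$$
We write $\|\cdot\|$ for the operator norm or the $L^2$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the Hadamard product. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the constants $A,\beta,\alpha$ introduced below.

### 2.1 Synchronous observations

If every $\mathcal T_i$ equals $\{1/n,\dots,1\}$, the realized covariance matrix is $\Sigma^{1/2}M\Sigma^{1/2}$, where $nM$ is a standard Wishart matrix. For $n\ge p$ its rank equals that of $\Sigma$ almost surely. For nonsingular $\Sigma$, its log-determinant differs from $\log\det\Sigma$ by a variable with known mean and variance $O(\log p)$; see [10]. The condition number of $\Sigma$ plays no role.

### 2.2 Asynchronous observations as a Gaussian vector

In proving lower bounds we may also reveal the closing prices $X_1$. Fix the ticks. Let $V_i\subset L^2(0,1]$ consist of the left-continuous step functions that change value only at points of $\mathcal T_i$, and put $V=V_1\oplus\dots\oplus V_p$. Observing the prices is the same as observing $\int f^TdX$ for all $f=(f_1,\dots,f_p)\in V$. The data thus form a centred Gaussian vector in $V$ with covariance form
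$$f\longmapsto\int_0^1f(t)^T\Sigma f(t)\,dt. \tag{2}$$
We use repeatedly that adding the same independent noise to two laws cannot increase their total variation distance, denoted by TV.

## 3 Spectral Distribution near the Origin

Let $F^\Sigma$ be the empirical spectral distribution of $\Sigma$. Its behaviour near zero governs
$$\operatorname{rk}(\Sigma)=p^{-1}\operatorname{rank}\Sigma,\qquad \operatorname{ld}(\Sigma)=p^{-1}\log\det\Sigma .$$
Let $\mathcal S=\{\Sigma:0\preceq\Sigma\preceq I\}$. Let $\mathcal S_+(\varepsilon)$ be the subclass with spectrum in $[\varepsilon,1]$, and $\mathcal S_0(\varepsilon)$ the subclass with spectrum in $\{0\}\cup[\varepsilon,1]$. The *error sum* of a test is the sum of its largest error probabilities under the two hypotheses.

With constant weights, the limit in [6, Theorem 2] is the Marčenko–Pastur law $\mathrm{MP}(y,F)$. This is the limiting spectral distribution of a sample covariance matrix with aspect ratio $y$ and population spectrum $F$ [17]. For $y<1$ it has the same mass at zero as $F$. If $F$ is supported in $[\varepsilon,1]$, it is supported in $[(1-\sqrt y)^2\varepsilon,\infty)$.

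## 4 Lower Bounds for Every Estimator

The first set of assumptions, $(\mathcal A)$, involves constants $A\ge1$ and $\beta\in(0,1)$.

- $(\mathcal A_1)$ $p\le An$.
- $(\mathcal A_2)$ With probability tending to one, $\max_i|\mathcal T_i|\le An$.
- $(\mathcal A_3)$ With probability tending to one, every subinterval of $(0,1)$ of length at most $\delta/(An)$ contains ticks of at most $\beta p$ stocks.

Assumption $(\mathcal A_3)$ expresses asynchronicity. The clocks may be deterministic, or they may depend on one another in any way.

**Theorem 1.** *Assume $(\mathcal A)$ and fix $\alpha\in(\beta,1)$.*

*(i) For every $\zeta>0$ there is $c_\zeta>0$ such that every test of the singular matrices in $\mathcal S$ against $\mathcal S_+(c_\zeta\tau)$ has error sum at least $1-\zeta-o(1)$.*

*(ii) There is $c>0$ such that every test of $\{\Sigma\in\mathcal S:\operatorname{rank}\Sigma\le\alpha p\}$ against $\mathcal S_+(c\tau/\log^2p)$ has error sum at least $1-o(1)$.*

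*(iii) There is $C$ such that, for every fixed $K\ge1$ and $\varepsilon=K\tau/\log^2p$, all estimators satisfy*
$$\sup_{\Sigma\in\mathcal S_0(\varepsilon)}P_\Sigma\big(|\widehat{\operatorname{rk}}-\operatorname{rk}(\Sigma)|>e^{-C\sqrt K}\big)\ge\tfrac12-o(1),$$
$$\sup_{\Sigma\in\mathcal S_+(\varepsilon)}P_\Sigma\big(|\widehat{\operatorname{ld}}-\operatorname{ld}(\Sigma)|>e^{-C\sqrt K}\big)\ge\tfrac12-o(1).$$

The proof uses two groups of factors to hide the small eigenvalues. The first group has known loadings, but its path cannot be interpolated exactly between ticks. It masks the high frequencies. The second group has unknown loadings and masks the remaining low frequencies. Together they have rank below $\alpha p$, yet they act as noise in every direction.

**Proof.** Put $\gamma=(\alpha-\beta)/3$. Let $\Pi$ be the projection of rank $d=\lfloor(\beta+\gamma)p\rfloor$ given by Lemma 1. Our priors will not depend on the ticks, so we may condition on ticks that satisfy the bounds in $(\mathcal A_2)$ and $(\mathcal A_3)$.

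Lemma 2 gives singular nonnegative operators $N_i$ on $V_i$ with
$$\tfrac12\int|\Pi f|^2dt\ \ge\ \sum_i\langle f_i,N_if_i\rangle,\qquad f\in V. \tag{3}$$
Let $0<\eta\le\gamma/10$ and put $\tau_0=c\eta^2\tau$, where $c$ is small and does not depend on $\eta$. By the trace bound in Lemma 2, for large $p$ the operators $D_i=\tau_0(N_i+\tau_0I)^{-1}$ satisfy
$$\|D_i\|=1,\qquad \operatorname{tr}D_i\le\eta p. \tag{4}$$
By $(\mathcal A_1)$ we may also arrange that $\tau_0\le\eta^2$.

For a symmetric matrix $\Gamma\succeq-\tau_0I$, let $\mathbb Q_\Gamma$ be the centred Gaussian law on $V$ with covariance form
$$\sum_i\langle f_i,(N_i+\tau_0I)f_i\rangle+\int f^T\Gamma f\,dt. \tag{5}$$

*Step 1: proof of (i).* Let $g$ be uniform on the unit sphere of $\ker\Pi$, a space of dimension at least $\gamma p$. Compare
$$\tfrac12\Pi+\tau_0(I-gg^T)\qquad\text{with}\qquad\tfrac12\Pi+\tau_0I.$$
The first matrix is singular and lies in $\mathcal S$. The second lies in $\mathcal S_+(\tau_0)$. By (2) and (3), the two data laws arise from $\mathbb Q_{-\tau_0gg^T}$ and $\mathbb Q_0$ by adding the same independent Gaussian noise. After averaging over $g$, Lemma 3(a) bounds their distance by $\sqrt{\eta/\gamma}+o(1)$. Taking $\eta\le\gamma\zeta^2$ proves (i).

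*Step 2: two indistinguishable priors.* Let $k=\lceil4\log_2p\rceil$, $m=\lfloor\gamma p\rfloor$, $q\le2p$ and $0<a\le1/2$. Let $\nu_0,\nu_1$ be the measures of Lemma 4, whose first $k$ moments agree. For $b\in\{0,1\}$, the prior $\pi_b$ is the law of
$$\Sigma=\frac12\Pi+\frac{\tau_0}{m}GG^T+\frac12\Gamma,\qquad \Gamma=\frac{\tau_0}{2}\sum_{j=1}^qx_jg_jg_j^T. \tag{6}$$
Here $G$ is a $p\times m$ standard Gaussian matrix, the $g_j$ are uniform on the unit sphere of $\mathbb R^p$, and the $x_j$ have law $\nu_b$. All these variables are independent. We claim that
$$\mathrm{TV}\Big(\int P_\Sigma\,d\pi_0,\ \int P_\Sigma\,d\pi_1\Big)\longrightarrow0. \tag{7}$$

First compare the two mixtures of $\mathbb Q_\Gamma$. Change the law of the $x_j$ from $\nu_0$ to $\nu_1$, one index at a time. At each change, the other terms of $\Gamma$ only add independent noise. By Lemma 3(b), each change costs at most $2^{-k/2}\le p^{-2}$. The two mixtures are therefore within distance $2/p$.

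Now realize $X$ as a sum of three independent processes, one for each term of $\Sigma$ in (6). The middle process is $(\tau_0/m)^{1/2}GB_t$, where $B$ is a standard Brownian motion in $\mathbb R^m$. Condition on $B$ and $\Gamma$, and *integrate out $G$*. The data are then Gaussian with covariance form
$$\frac12\int|\Pi f|^2dt+\tau_0\sum_i\langle f_i,\widehat I_if_i\rangle+\frac12\int f^T\Gamma f\,dt,\qquad \langle f_i,\widehat I_if_i\rangle=\frac1m\sum_{l=1}^m\Big(\int f_i\,dB^l\Big)^2. \tag{8}$$

The operator $D_i^{1/2}\widehat I_iD_i^{1/2}$ is the sample covariance of $m$ independent $N(0,D_i)$ vectors. Apply fact (F2) of the Appendix with $u=\eta p$, using (4). If $\eta$ is small enough, then outside an event of probability at most $pe^{-\eta p}$ we have $\|D_i^{1/2}(\widehat I_i-I)D_i^{1/2}\|\le1/2$ for all $i$. This gives
$$N_i+\tau_0\widehat I_i\succeq\tfrac12(N_i+\tau_0I).$$
By (3), the form (8) then equals one half of (5) plus a nonnegative form that does not involve $\Gamma$. For such $B$, the data can be simulated from a draw of $\mathbb Q_\Gamma$ without knowing $\Gamma$. Since $B$ is independent of $\Gamma$, the distance in (7), given the ticks, is at most $2/p+pe^{-\eta p}$. This proves (7).

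By (F1), $\|\Sigma\|\le1/2+C\tau_0$ with probability tending to one, where $C$ does not depend on $\eta$. We fix $\eta$ so small that this bound is also at most $3/4$. From now on $\tau_0$ is a fixed multiple of $\tau$. Conditioning the priors on events of probability tending to one does not affect (7).

*Step 3: proof of (ii).* Take $q=2p$ and $a=(\gamma/(12k))^2$. Lemma 4 gives $\nu_0(\{0\})\ge1-\gamma/4$. Under $\pi_0$, with probability tending to one, at most $\gamma p$ of the $x_j$ are nonzero. In that case
$$\operatorname{rank}\Sigma\le d+m+\gamma p\le\alpha p.$$
Under $\pi_1$ every $x_j$ is at least $a$, and (F1) gives $\sum_{j\le2p}g_jg_j^T\succeq cI$ with probability tending to one. Hence $\lambda_{\min}(\Sigma)\ge c\tau/\log^2p$. Now (7) proves (ii).

*Step 4: the rank in (iii).* Take $q=m$ and $a=C_1K/k^2$, with $C_1$ chosen below. Let the columns of $U$ be an orthonormal basis of the range of $\Pi$, and put $Y=[G/\sqrt p,\ g_1,\dots,g_q]$. Note that
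$$(p-d)-(m+q)\ge(1-\alpha)p.$$
By (F1), with probability tending to one, $\|Y\|\le C$ and the least singular value of $(I-\Pi)Y$ is at least $c$. The least singular value of $[U,Y]$ is then also bounded below.

We have $\Sigma=[U,Y]\Lambda[U,Y]^T$, where $\Lambda$ is diagonal with nonzero entries at least $\tau_0a/4$. The nonzero eigenvalues of $\Sigma$ are therefore at least $c\tau_0a$. This exceeds $\varepsilon$ if $C_1$ is large, so $\Sigma\in\mathcal S_0(\varepsilon)$. Moreover,
$$\operatorname{rank}\Sigma=d+m+\#\{j:x_j\ne0\}.$$
Under the two priors, $\operatorname{rk}(\Sigma)$ thus concentrates at values that differ by $(m/p)\,\nu_0(\{0\})\ge e^{-C\sqrt K}$. An estimator with error at most a third of this gap would distinguish the priors. Together with (7), this gives the first bound after enlarging $C$.

*Step 5: the log-determinant in (iii).* Keep the priors of Step 4 and replace $\Sigma$ by $\Sigma+\varepsilon I$. This adds independent noise, so (7) still holds. Since $\varepsilon\to0$, the new matrices lie in $\mathcal S_+(\varepsilon)$ with probability tending to one.

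Let $\Sigma_{-j}$ be the matrix (6) without the term containing $x_j$, and put
$$s_j=\tfrac14\tau_0\,g_j^T(\Sigma_{-j}+\varepsilon I)^{-1}g_j.$$
Then
$$\log\det(\Sigma+\varepsilon I)=\log\det(\Sigma_{-j}+\varepsilon I)+\log(1+s_jx_j).$$
Changing the law of $x_j$ from $\nu_0$ to $\nu_1$ raises the expectation by $E\Delta(s_j)$, where $\Delta\ge0$ is the function in Lemma 4.

The kernel of $\Sigma_{-j}$ has dimension at least $(1-\alpha)p$ and is independent of $g_j$. So, with probability at least $1/2$,
$$s_j\ge\frac{(1-\alpha)\tau_0}{8\varepsilon}\ge\frac ca.$$
Lemma 4 gives $E\Delta(s_j)\ge e^{-C\sqrt K}$. Summing over the $q$ changes shows that the two prior means of $\operatorname{ld}(\Sigma+\varepsilon I)$ differ by at least $e^{-C\sqrt K}$.

Finally, deleting one column of $G$, or one term of $\Gamma$, changes the log-determinant by at most the norm of the deleted rank-one matrix divided by $\varepsilon$. This is $O(\log^2p)$ in $L^2$. By the Efron–Stein inequality, $\operatorname{ld}(\Sigma+\varepsilon I)$ has variance $O(p^{-1}\log^4p)$ under each prior. We conclude as in Step 4. ∎

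The theorem limits the accuracy of any Marčenko–Pastur relation for asynchronous data. Let $W_1$ denote the Wasserstein distance.

**Corollary 1.** *Assume $(\mathcal A)$ and $p/n\to y\in(0,1)$. There is $c>0$, depending also on $y$, such that for large $p$ every symmetric matrix $\widehat\Sigma$ computed from the data satisfies*
$$\sup_{\Sigma\in\mathcal S}E_\Sigma\,W_1\big(F^{\widehat\Sigma},\ \mathrm{MP}(p/n,F^\Sigma)\big)\ge\frac{c\,\delta}{\log^2p}.$$

**Proof.** Use the priors of Step 3, conditioned on the events found there. Let $\varepsilon$ be the lower bound on $\lambda_{\min}$ under $\pi_1$, and put $\varepsilon'=(1-\sqrt{p/n})^2\varepsilon$. The function $x\mapsto\min\{\varepsilon',(\varepsilon'-x)_+\}$ is 1-Lipschitz and takes values in $[0,\varepsilon']$. Its integral against $\mathrm{MP}(p/n,F^\Sigma)$ is at least $(1-\alpha)\varepsilon'$ under $\pi_0$ and is zero under $\pi_1$. By (7), its expected integrals against $F^{\widehat\Sigma}$ under the two priors differ by $o(\varepsilon')$. ∎

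The limit theorem of [6] asserts weak convergence, so there is no contradiction. Corollary 1 shows that, when $\delta=1$, no uniform polynomial rate can be added to it, either for the Hayashi–Yoshida matrix or for any replacement.

## 5 Estimators Attaining the Lower Bounds

Let $t_{il}$ be the last observation time of stock $i$ in $[0,l/n]$. Let $s_{il}=l-nt_{il}$ be the age of that price, measured in grid cells. The second set of assumptions, $(\mathcal B)$, is as follows.

- $(\mathcal B_1)$ $p\le An$. In addition, either $\delta=1$, or $n\ge A_0p$ for a sufficiently large $A_0$ depending only on $A$.
- $(\mathcal B_2)$ The sets $\mathcal T_i\cap((l-1)/n,l/n]$, for $i\le p$ and $l\le n$, are independent and have known laws. They may be deterministic.
- $(\mathcal B_3)$ $E(s_{il}^2+s_{il}^4)\le A\delta^2$ for all $i$ and $l$.

**Theorem 2.** *Assume $(\mathcal B)$. There are constants $c,C$, depending only on $A$, with the following properties.*

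*(i) There is an estimator $\widehat S$ such that $\Sigma\preceq\widehat S\preceq C(\Sigma+\tau I)$ with probability tending to one, uniformly over $\mathcal S$. In particular, the singular matrices in $\mathcal S$ can be tested against $\mathcal S_+(2C\tau)$ with error sum tending to zero.*

*(ii) For every fixed $K\ge1$ and $\varepsilon=K\tau/\log^2p$, there are estimators of $\operatorname{rk}$ on $\mathcal S_0(\varepsilon)$ and of $\operatorname{ld}$ on $\mathcal S_+(\varepsilon)$ whose errors are at most $Ce^{-c\sqrt K}$ with probability tending to one, uniformly over these classes.*

For large $K$, the rank estimator also solves the testing problem of Theorem 1(ii) with alternative $\mathcal S_+(K\tau/\log^2p)$. So when both sets of assumptions hold, every part of Theorem 1 is sharp up to its constants.

> **Algorithm**
> 1. Cut the day into blocks, and compute one pre-averaged return vector in each block.
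> 2. From the first half of the blocks, approximate $S=\Sigma+vI$ within a constant factor, where $v\le C\tau$.
> 3. From the second half, estimate the first $c\log p$ spectral moments of $vS^{-1}$.
> 4. Combine these moments using Chebyshev polynomials.

**Proof.** *Step 1: pre-averaging.* For an integer $h$, put $m=\lfloor n/(6h)\rfloor$ and form $2m$ consecutive blocks of $3h$ grid cells. In the first block define
$$\psi=\sum_{l=h+1}^{2h}\mathbf 1_{(l/n,\,(l+h)/n]},\qquad \psi_i=\mathbf 1\{t_{i,h+1}>0\}\sum_{l=h+1}^{2h}\mathbf 1_{(t_{il},\,t_{i,l+h}]},$$
and then
$$\phi=\frac{\psi}{\|\psi\|},\qquad \phi_i=\frac{\psi_i}{E\langle\psi_i,\phi\rangle},\qquad y_i=\int\phi_i\,dX^i,\qquad H_{ij}=\frac{y_iy_j}{E\langle\phi_i,\phi_j\rangle}. \tag{9}$$
The vector $y$ and the matrix $H$ are observable. They depend only on the ticks and price increments inside the block. Translating the construction gives independent pairs $(y^{(b)},H^{(b)})$, $b\le2m$. Their means and variances are controlled by Lemma 5, whose constants we denote by $h_0$ and $C_0$.

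*Step 2: a preliminary estimate.* Let $C_2$ be the constant of Lemma 6, and take $A_0=12C_2h_0$.

If $n\ge A_0p$, choose $h=\lfloor n/(12C_2p)\rfloor$ and $v=C_0\delta/h^2$. Then $h\ge h_0$, $m\ge C_2p$ and $v\le C\tau$. Put $S=\Sigma+vI$. From the first $m$ blocks, Lemma 6 produces $\widehat S$ with
$$S\preceq\widehat S\preceq CS \tag{10}$$
with probability tending to one.

If $n<A_0p$, then $\delta=1$. Choose $h=h_0$, $v=1$ and $\widehat S=2I$. Again $v\le C\tau$, and (10) holds with $S=\Sigma+vI$.

This proves (i). In both cases $m\ge cp$. We now condition on the first $m$ blocks and assume (10).

*Step 3: moments.* For $b>m$ put
$$\Xi=I-\widehat S^{-1/2}S\widehat S^{-1/2},\qquad \Xi_b=I-\widehat S^{-1/2}(H^{(b)}+vI)\widehat S^{-1/2},\qquad B=v\widehat S^{-1}.$$
Then $\|B\|\le1$, and $\|\Xi\|\le\varrho$ for a constant $\varrho<1$. By Lemma 5 and (10), the $\Xi_b$ are independent with mean $\Xi$, and $\operatorname{Var}(\operatorname{tr}Q\Xi_b)\le C\|Q\|_F^2$ for every real matrix $Q$.

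The Neumann series gives
$$\mu_j:=p^{-1}\operatorname{tr}(vS^{-1})^j=\sum_{l_1,\dots,l_j\ge0}p^{-1}\operatorname{tr}\big(B\Xi^{l_1}\cdots B\Xi^{l_j}\big).$$
Let $j\le k$. The terms with $l_1+\dots+l_j>Lk$ contribute at most $\varrho^{Lk/2}(1-\sqrt\varrho)^{-k}$. We fix an integer $L$ for which this is at most $24^{-k}$.

At most $2^{(L+1)k}$ terms remain. For $k=O(\log p)$, Lemma 7 estimates each of them without bias and with standard deviation at most $C^{Lk}/p$. Take $k=\lfloor c\log p\rfloor$ with $c$ small. Then each of $\mu_1,\dots,\mu_k$ is estimated with root mean square error $O(24^{-k})$. The same argument gives this accuracy for
$$\operatorname{ld}(S)=\operatorname{ld}(\widehat S)-\sum_{l\ge1}\frac{\operatorname{tr}\Xi^l}{lp}.$$

*Step 4: polynomial approximation.* Put $a=\min\{1/2,\ \varepsilon/(\varepsilon+v)\}$. For large $p$ we have $k\sqrt a\ge c\sqrt K$. An eigenvalue $\lambda$ of $\Sigma$ corresponds to the eigenvalue $x=v/(\lambda+v)$ of $vS^{-1}$. Here $x=1$ if $\lambda=0$, and $x\in[0,1-a]$ if $\lambda\ge\varepsilon$.

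Let $T_j$ be the Chebyshev polynomials, and write
$$z=\frac{2x}{1-a}-1,\qquad \omega=\frac{1-\sqrt a}{1+\sqrt a}\le e^{-2\sqrt a}.$$
Define
$$P_1(x)=\frac{T_k(z)}{T_k\big(\frac{1+a}{1-a}\big)},\qquad P_2(x)=2\log\frac{1+\sqrt a}{2}-2\sum_{j=1}^k\frac{\omega^j}{j}T_j(z).$$
We have $P_1(1)=1$, and $|P_1|\le2\omega^k$ on $[0,1-a]$. On that interval write $z=\cos\vartheta$, so that
$$1-x=\tfrac14(1+\sqrt a)^2\,|1-\omega e^{i\vartheta}|^2.$$
Expanding the logarithm gives $|P_2(x)-\log(1-x)|\le2\omega^k/(k\sqrt a)$. Since $\lambda=(\lambda+v)(1-x)$, on the respective classes we obtain
$$\big|\operatorname{rk}(\Sigma)-1+p^{-1}\operatorname{tr}P_1(vS^{-1})\big|\le Ce^{-c\sqrt K},$$
$$\big|\operatorname{ld}(\Sigma)-\operatorname{ld}(S)-p^{-1}\operatorname{tr}P_2(vS^{-1})\big|\le Ce^{-c\sqrt K}.$$

By the recurrence $T_{j+1}=2zT_j-T_{j-1}$, the absolute coefficients of $T_j(z)$, as a polynomial in $x$, sum to at most $11^j$. Substituting the estimates of Step 3 therefore adds an error of root mean square $O((11/24)^k)=o(1)$. This proves (ii). ∎

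**Corollary 2.** *Assume $(\mathcal A)$ and $(\mathcal B)$, and let $0<\varepsilon_p\le1$. Uniformly consistent estimation of $\operatorname{rk}$ on $\mathcal S_0(\varepsilon_p)$ is possible if and only if*
$$\frac{\varepsilon_p\,n^2\log^2p}{\delta\,p^2}\longrightarrow\infty.$$
*The same condition is necessary and sufficient for $\operatorname{ld}$ on $\mathcal S_+(\varepsilon_p)$.*

**Proof.** The classes shrink as $\varepsilon$ grows. If the ratio diverges, apply Theorem 2(ii) and let $K$ increase slowly enough. Otherwise the ratio is bounded along a subsequence, and Theorem 1(iii) applies along that subsequence. ∎

## 6 Sampling Schemes

### 6.1 Poisson clocks

Let the $\mathcal T_i$ be independent Poisson processes with known intensities between $n$ and $\bar An$, for a constant $\bar A$. Suppose that $p=O(n)$ and $\log n=o(p)$. Then $(\mathcal A)$ and $(\mathcal B)$ hold with $\delta=1$, for every $\beta\in(0,1)$ and a suitable $A$.

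Indeed, $s_{il}$ is stochastically dominated by a standard exponential variable, and $(\mathcal A_2)$ follows from the Poisson tail bound. For $(\mathcal A_3)$, every window lies in one of $O(An)$ fixed intervals of length $2/(An)$. A stock trades in such an interval with probability at most $2\bar A/A$, which is at most $\beta/2$ for large $A$. Hoeffding's inequality bounds the failure probability by $O(An)e^{-\beta^2p/2}\to0$.

This proves the last column of the table in Section 1. In particular, for spectra in $[1/\kappa,1]$, the normalized log-determinant is consistently estimable exactly when $n\gg p\sqrt\kappa/\log p$.

### 6.2 Nearly synchronous clocks

Let stock $i$ trade at the times $(l-\delta U_{il})/n$, $l\le n$, where the $U_{il}$ are independent and uniform on $(0,1)$. Suppose that $n\ge A_0p$ and $\log n=o(p)$. Since $s_{il}\le\delta$, assumption $(\mathcal B)$ holds. The covering argument above, applied near the grid points, gives $(\mathcal A)$ for every $\beta$. Both thresholds are thus proportional to $\delta$, and they vanish at exact synchronicity.

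As a deterministic example, let half of the stocks trade at the times $l/n$ and the other half at the times $(l-\delta)/n$, where $\delta\le1/2$ and $n\ge A_0p$. Both sets of assumptions hold with $\beta=1/2$. This example also shows that the restriction $\alpha>\beta$ cannot be dropped. If $\alpha<1/2$, the realized covariance matrix of either half is singular under the null hypothesis of Theorem 1(ii) and nonsingular under the alternative.

### 6.3 Refresh-time sampling

In [6] the data are first reduced by all-refresh sampling. A new period ends as soon as every stock has traded again, and only the last tick of each stock in the period is kept.

**Corollary 3.** *For independent Poisson clocks of intensity $n$, suppose that $p\log p=O(n)$ and $\log n=o(p)$. If only the all-refresh data are used, Theorem 1 holds for every $\alpha\in(0,1)$ with $\tau=(p/n)^2\log p$.*

**Proof.** The periods are independent maxima of $p$ exponential variables. Each is at most $\log p/(2n)$ with probability at most $e^{-\sqrt p}$. Put $n'=\lceil n/\log p\rceil$. If there are more than $4n'$ periods, then at least half of the first $4n'$ are this short. By Markov's inequality this has probability at most $2e^{-\sqrt p}$.

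The retained ticks form a subset of the original ticks, so they inherit the window bound of Section 6.1. Hence $(\mathcal A)$ holds with $(n,\delta)$ replaced by $(n',1/\log p)$. Now use (1). ∎

Refresh-time sampling therefore raises both thresholds by a factor of order at least $\log p$, even when the actual transaction times are retained.

## 7 Conclusion and Further Directions

Under $(\mathcal A)$ and $(\mathcal B)$, asynchronicity creates two limits at the bottom of the spectrum. A single eigenvalue can be separated from zero down to the order $\delta(p/n)^2$. A positive fraction of the eigenvalues can be separated from zero down to a level smaller by the factor $\log^2p$. No estimator improves either order.

The lower bounds carry over to every larger model that contains ours, including models with drift or stochastic volatility. The upper bounds are proved only for constant covariance, zero drift and clocks of known law, and we make no claim of computational efficiency. Three questions remain open: the sharp constants, the upper bound when $\delta\to0$ and $n<A_0p$, and the thresholds when a dominant market factor is allowed and only the individual variances are bounded.

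## Appendix: Lemmas

We use three published facts. Their constants are absolute.

**(F1)** [18] For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt a-\sqrt b-u,\ \sqrt a+\sqrt b+u]$ with probability at least $1-2e^{-u^2/2}$. We also apply this to $O(p)$ uniform unit vectors in $\mathbb R^p$. These are Gaussian vectors divided by norms that are uniformly $(1+o_P(1))\sqrt p$.

**(F2)** [19] Let $\widehat D$ be the uncentred sample covariance of $m$ independent $N(0,D)$ vectors, where $\|D\|=1$. If $\operatorname{tr}D\le u\le m$, then $\|\widehat D-D\|\le C\sqrt{u/m}$ with probability at least $1-e^{-u}$.

**(F3)** [20, Section 8.3] For $m$ independent observations and a class of sets of VC dimension $V$, the expected uniform deviation of the empirical frequencies from their means is at most $C\sqrt{V/m}$. The symmetrization proof does not require identical distributions.

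**Lemma 1.** *Let $0<\beta<\beta+\gamma<1$. There is $c_0>0$ such that, for large $p$, some orthogonal projection $\Pi$ of rank $d=\lfloor(\beta+\gamma)p\rfloor$ satisfies $|\Pi x|^2\ge c_0|x|^2$ for every $x$ with at most $\beta p$ nonzero coordinates.*

**Proof.** Let $Z$ be a $d\times p$ standard Gaussian matrix, and let $0<u<1$. The sparse unit vectors have a $u$-net of at most $2^p(3/u)^{\beta p}$ unit vectors. For a unit vector $x$, bounding the Gaussian density gives
$$P(|Zx|\le4u\sqrt p)\le\big(4u\sqrt{ep/d}\big)^d.$$
The union bound over the net is at most $C^pu^{\gamma p-1}$, which tends to zero for a small fixed $u$. By (F1), $\|Z\|\le3\sqrt p$ with probability tending to one. So some $Z$ of rank $d$ satisfies this norm bound and $|Zx|\ge u\sqrt p$ for all sparse unit vectors $x$. Let $\Pi$ project onto its row space. Then $|Zx|\le3\sqrt p\,|\Pi x|$, and we may take $c_0=u^2/9$. ∎

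**Lemma 2.** *Suppose that the ticks satisfy the bounds in $(\mathcal A_2)$ and $(\mathcal A_3)$. There are singular operators $N_i\succeq0$ on $V_i$ that satisfy (3) and*
$$\operatorname{tr}\big[u(N_i+uI)^{-1}\big]\le2+Cn\sqrt{u/\delta}\qquad\text{for all }u>0.$$

**Proof.** Divide $(0,1]$ into $M=\lceil2An/\delta\rceil$ equal cells, closed on the right. Let $\mathcal D$ be the set of pairs $(s,t)$ that lie in the same cell or in adjacent cells. For such a pair and $f\in V$, the vector $f(s)-f(t)$ has at most $\beta p$ nonzero coordinates, by $(\mathcal A_3)$. Lemma 1 gives
$$c_0|f(s)-f(t)|^2\le2|\Pi f(s)|^2+2|\Pi f(t)|^2.$$
Each section of $\mathcal D$ has length at most $3/M$. Integrating over $\mathcal D$ proves (3) with
$$\langle f_i,N_if_i\rangle=\frac{c_0M}{24}\iint_{\mathcal D}(f_i(s)-f_i(t))^2\,ds\,dt.$$
This form vanishes on constants, so $N_i$ is singular.

Let $\bar f_i$ be obtained by averaging $f_i$ over each cell, and let $J$ be the sum of the squared jumps of $\bar f_i$. Treating equal and adjacent cells separately, and using Jensen's inequality for the latter, we get
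$$\langle f_i,N_if_i\rangle\ge\frac{c_0}{12}\Big(\|f_i-\bar f_i\|^2+\frac JM\Big). \tag{11}$$

The function $\bar f_i$ can jump only at endpoints of cells that contain a tick of stock $i$. There are at most $2An$ such points. Let $k\ge1$ satisfy $2k<\dim V_i$, so that $k\le An$. Cut $(0,1]$ at the multiples of $1/k$, and also at every $(\lfloor2An/k\rfloor+1)$-th of these points. This gives at most $2k$ intervals. Each has length at most $1/k$ and has at most $2An/k$ possible jumps in its interior.

Suppose that $\bar f_i$ has mean zero on each of these intervals. On each interval, $|\bar f_i|$ is then at most the sum of its absolute jumps there. The Cauchy–Schwarz inequality gives $\|\bar f_i\|^2\le2AnJ/k^2$. With (11), this yields
$$\langle f_i,N_if_i\rangle\ge\frac{c_0k^2}{24AnM}\|f_i\|^2\ge\frac{c\,\delta k^2}{n^2}\|f_i\|^2$$
on a subspace of codimension at most $2k$. So the $(2k+1)$-th smallest eigenvalue of $N_i$ is at least $c\delta k^2/n^2$. The trace in the statement is therefore at most
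$$2+2\sum_{k\ge1}\frac{u}{u+c\delta k^2/n^2}\le2+Cn\sqrt{u/\delta}.\qquad∎$$

**Lemma 3.** *Assume (4) with $\eta\le\gamma/10$. Let $g$ be uniform on the unit sphere of a subspace of $\mathbb R^p$ of dimension $d'\ge\gamma p$, and put $\overline{\mathbb Q}_\theta=E_g\mathbb Q_{\theta\tau_0gg^T}$.*

*(a) $\mathrm{TV}(\overline{\mathbb Q}_{-1},\mathbb Q_0)\le\sqrt{\eta/\gamma}+o(1)$.*

*(b) If two probability measures $\nu_0,\nu_1$ on $[0,1]$ have the same first $k$ moments, then*
$$\mathrm{TV}\Big(\int\overline{\mathbb Q}_{x/2}\,\nu_0(dx),\ \int\overline{\mathbb Q}_{x/2}\,\nu_1(dx)\Big)\le2^{-k/2}.$$

**Proof.** Extend $D_i$ by zero to all of $L^2$. Define $J_g:L^2\to V$ by $J_g\varphi=(g_iD_i^{1/2}\varphi)_{i\le p}$, where $g_i$ now denotes a coordinate of $g$. Then $\|J_g\|\le1$. In coordinates in which $\mathbb Q_0$ is standard Gaussian, $\mathbb Q_{\theta\tau_0gg^T}$ has covariance $I+\theta J_gJ_g^*$.

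For symmetric $B,B'$ of norm less than one, the likelihood ratios of $N(0,I+B)$ and $N(0,I+B')$ with respect to $N(0,I)$ have inner product $\det(I-BB')^{-1/2}$. Let $L_\theta=d\overline{\mathbb Q}_\theta/d\mathbb Q_0$, and let $g'$ be an independent copy of $g$. For $|\theta|,|\theta'|<1$ we obtain
$$E_{\mathbb Q_0}L_\theta L_{\theta'}=\Psi(\theta\theta'),\qquad \Psi(z)=E\det(I-z\Omega^2)^{-1/2},\qquad \Omega=J_g^*J_{g'}=\sum_ig_ig_i'D_i.$$

Put $\rho=g^Tg'$. Since $\sum_i|g_ig_i'|\le1$ and $0\preceq D_i\preceq I$, separating the positive and negative terms gives $\|\Omega\|\le(1+|\rho|)/2$. The triangle inequality and (4) give $\|\Omega\|_F^2\le\eta p$.

Given $g$, the quantity $\|\Omega\|_F^2$ is a nonnegative quadratic form in $g'$, with trace $\sum_ig_i^2\|D_i\|_F^2\le\eta p$. Diagonalize it and apply Jensen's inequality. For a unit vector $e$, the even moments of $\sqrt{d'}\,e^Tg'$ are at most those of a standard Gaussian variable. Hence
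$$Ee^{\|\Omega\|_F^2}\le\sup_{|e|=1}Ee^{\eta p(e^Tg')^2}\le(1-2\eta/\gamma)^{-1/2}\le1+2\eta/\gamma. \tag{12}$$
We also use that $-\frac12\log(1-x)\le x$ for $0\le x\le9/16$.

(a) If $|\rho|\le1/2$, then $\det(I-\Omega^2)^{-1/2}\le e^{\|\Omega\|_F^2}$. If $|\rho|>1/2$, put $x_0=(1+|\rho|)/2$. Convexity gives, for $|x|\le x_0$,
$$-\tfrac12\log(1-x^2)\le x^2\log\frac1{1-x_0^2}\le x^2\log\frac2{1-\rho^2}.$$
In this case the integrand is at most $(2/(1-\rho^2))^{\eta p}$. The density of $\rho$ is at most $\sqrt{d'}(1-\rho^2)^{(d'-3)/2}$. So the region $|\rho|>1/2$ contributes at most
$$\sqrt{d'}\,2^{\eta p}(3/4)^{(d'-3)/2-\eta p}=o(1).$$
Thus $\Psi(1)\le1+2\eta/\gamma+o(1)$. For $-1<\theta<0$ we have $\mathrm{TV}(\overline{\mathbb Q}_\theta,\mathbb Q_0)\le\frac12\sqrt{\Psi(1)-1}$. Let $\theta\downarrow-1$, and use the lower semicontinuity of TV under weak convergence.

(b) The series $\Psi(z)=\sum_j\Psi_jz^j$ has nonnegative coefficients. By (12), $\Psi(1/2)\le2$, so $\Psi_j\le2^{j+1}$. Therefore
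$$\Big\|\int L_{x/2}\,d(\nu_0-\nu_1)\Big\|_{L^2(\mathbb Q_0)}^2=\sum_{j>k}\Psi_j4^{-j}\Big(\int x^j\,d(\nu_0-\nu_1)\Big)^2\le2^{1-k}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.** *Let $k\ge1$ and $0<a\le1/2$. There are probability measures $\nu_0$ on $\{0\}\cup[a,1]$ and $\nu_1$ on $[a,1]$ with the same first $k$ moments and with $\nu_0(\{0\})\ge e^{-3k\sqrt a}$. The function*
$$\Delta(s)=\int\log(1+sx)\,d(\nu_1-\nu_0)(x)$$
*is nonnegative for $s\ge0$. For every $b>0$ there is $C_b$ such that $\Delta(s)\ge e^{-C_b(1+k\sqrt a)}$ whenever $s\ge b/a$.*

**Proof.** Let $z_j=a+(1-a)\sin^2(j\pi/(2k))$ for $0\le j\le k$, and let $\ell_j$ be the Lagrange polynomials of these nodes. The signed measure with mass $1$ at $0$ and mass $-\ell_j(0)$ at $z_j$ annihilates all polynomials of degree at most $k$.

The sign of $\ell_j(0)$ is $(-1)^j$, which is also the value of $T_k((1+a-2x)/(1-a))$ at $x=z_j$. Hence
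$$\sum_j|\ell_j(0)|=T_k\Big(\frac{1+a}{1-a}\Big)\le\Big(\frac{1+\sqrt a}{1-\sqrt a}\Big)^k\le e^{3k\sqrt a}.$$
Let $\nu_0$ and $\nu_1$ be the normalized positive and negative parts of the signed measure. Then
$$w:=\nu_0(\{0\})=\frac{2}{1+\sum_j|\ell_j(0)|}\ge e^{-3k\sqrt a}.$$

Let $P$ interpolate $1/(1+sx)$ at the nodes. The polynomial $1-(1+sx)P(x)$ has degree at most $k+1$, vanishes at the nodes, and equals one at $x=-1/s$. Evaluating it at zero gives
$$\Delta'(s)=\frac1s\int\frac{d(\nu_0-\nu_1)}{1+sx}=\frac ws\,(1-P(0))=\frac ws\prod_{j=0}^k\frac{sz_j}{1+sz_j}>0.$$
Since $\Delta(0)=0$, integration over $[s/2,s]$ yields
$$\Delta(s)\ge w\log2\cdot\exp\Big(-\sum_j\frac2{sz_j}\Big).$$
Finally, $z_j\ge a+j^2/(2k^2)$, so $\sum_ja/z_j\le1+3k\sqrt a$. ∎

**Lemma 5.** *Assume $(\mathcal B_2)$ and $(\mathcal B_3)$. There are $C_0$ and an integer $h_0$, depending only on $A$ and with $C_0/h_0^2\le1/2$, such that the following holds. Let $h\ge h_0$, $C_0\delta/h^2\le v\le1$, $\Sigma\in\mathcal S$ and $S=\Sigma+vI$. Then (9) is well defined, $\Sigma\preceq Eyy^T\preceq S$ and $EH=\Sigma$. For every symmetric $Q$,*
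$$\operatorname{Var}(y^TQy)+\operatorname{Var}(\operatorname{tr}QH)\le C\|S^{1/2}QS^{1/2}\|_F^2, \tag{13}$$
*where $C$ is absolute.*

**Proof.** The indicator in $\psi_i$ vanishes only if $s_{i,h+1}\ge h+1$, which has probability at most $A\delta^2/h^4$. When it does not vanish,
$$|\psi_i-\psi|\le\sum_{l=h+1}^{3h}\mathbf 1_{(t_{il},\,l/n]}.$$
The interval with index $l$ has length $s_{il}/n$. It meets at most $1+s_{il}$ of the intervals with index at most $l$. Hence
$$\|\psi_i-\psi\|^2\le\frac2n\sum_{l=h+1}^{3h}(s_{il}+s_{il}^2).$$
Also $\|\psi\|^2=h(2h^2+1)/(3n)$. Minkowski's inequality and $(\mathcal B_3)$ now give
$$E\|\psi_i-\psi\|^4\le C\delta^2h^{-4}\|\psi\|^4.$$
In particular, $E\langle\psi_i,\phi\rangle=\|\psi\|(1+O(\sqrt\delta/h))$. For suitable $C_0$ and $h_0$, the independent functions $r_i=\phi_i-\phi$ therefore satisfy
$$E\langle r_i,\phi\rangle=0,\qquad (E\|r_i\|^4)^{1/2}\le C_0\delta/h^2\le\min\{v,1/2\}.$$

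Put $R_{ij}=E\langle r_i,r_j\rangle$. Then $R\succeq0$ and $E\langle\phi_i,\phi_j\rangle=1+R_{ij}\ge1/2$. So $Eyy^T=\Sigma+\Sigma\circ R$ and $EH=\Sigma$. Since $0\preceq\Sigma\preceq I$, the Schur product theorem gives $0\preceq\Sigma\circ R\preceq I\circ R\preceq vI$.

For (13), write
$$\|Q\|_S^2:=\|S^{1/2}QS^{1/2}\|_F^2=\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F^2+2v\|\Sigma^{1/2}Q\|_F^2+v^2\|Q\|_F^2.$$
Decompose $y=\xi+e$, where $\xi=\int\phi\,dX$ and $e_i=\int r_i\,dX^i$. Given the ticks, these vectors are jointly Gaussian. The vector $\xi$ has covariance $\Sigma$, and $e$ has covariance
$$C_e=\Sigma\circ(\langle r_i,r_j\rangle)_{ij}\preceq\operatorname{diag}(\|r_i\|^2).$$
We bound the variances of the three terms of $y^TQy$.

- The variance of $\xi^TQ\xi$ is $2\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F^2$.
- The conditional variance of $\xi^TQe$ is at most $2\operatorname{tr}(Q\Sigma QC_e)$, whose mean is at most $2v\|\Sigma^{1/2}Q\|_F^2$. Its conditional mean is $\sum_i(Q\Sigma)_{ii}\langle r_i,\phi\rangle$. By independence, this has variance at most $v\|\Sigma^{1/2}Q\|_F^2$.
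- The conditional variance of $e^TQe$ is at most $2\sum_{ij}Q_{ij}^2\|r_i\|^2\|r_j\|^2$, whose mean is at most $2v^2\|Q\|_F^2$. Its conditional mean is $\sum_{ij}Q_{ij}\Sigma_{ij}\langle r_i,r_j\rangle$. The terms containing $r_i$ have total $L^2$ norm at most $2v\sum_j|Q_{ij}\Sigma_{ij}|\le2v(\sum_jQ_{ij}^2)^{1/2}$. By the Efron–Stein inequality, the conditional mean has variance at most $4v^2\|Q\|_F^2$.

Thus $\operatorname{Var}(y^TQy)\le C\|Q\|_S^2$. Finally, $\operatorname{tr}QH=y^T(Q-Q')y$ with $Q'_{ij}=Q_{ij}R_{ij}/(1+R_{ij})$, and
$$\|Q'\|_S\le2\|Q'\|_F\le4v\|Q\|_F\le4\|Q\|_S.\qquad∎$$

**Lemma 6.** *In the setting of Lemma 5, there is an absolute constant $C_2$ such that $m\ge C_2p$ blocks yield an estimator satisfying (10) with probability at least $1-e^{-cp}$.*

**Proof.** For $u\ne0$ put $Z_b(u)=(u^Ty^{(b)})^2+v|u|^2$. By Lemma 5, its mean lies between $u^TSu$ and $2u^TSu$, and its variance is at most $C(u^TSu)^2$. The Paley–Zygmund and Markov inequalities give an absolute constant $\theta>0$ with
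$$P\big(Z_b(u)\ge\tfrac12u^TSu\big)\ge2\theta,\qquad P\big(Z_b(u)\ge4\theta^{-1}u^TSu\big)\le\theta/2.$$
As conditions on $y^{(b)}$, these events are unions of two half-spaces, so they form a class of VC dimension $O(p)$. Take $C_2$ large. By (F3) and the bounded differences inequality, with probability at least $1-e^{-cp}$ all their empirical frequencies are within $\theta/4$ of their means.

Let $\widehat Z(u)$ be the $\lceil\theta m\rceil$-th largest of the $Z_b(u)$. On the event just described,
$$\tfrac12u^TSu\le\widehat Z(u)\le4\theta^{-1}u^TSu\qquad\text{for all }u.$$
In a fixed enumeration of the rational positive definite matrices, let $S'$ be the first that satisfies
$$\tfrac14u^TS'u\le\widehat Z(u)\le8\theta^{-1}u^TS'u\qquad\text{for all }u.$$
If there is none, put $S'=I$. On our event such a matrix exists, and each of $S$ and $S'$ is at most $16/\theta$ times the other. Take $\widehat S=16S'/\theta$. ∎

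**Lemma 7.** *Let $\Xi_1,\dots,\Xi_m$ be independent real $p\times p$ matrices with common mean $\Xi$, where $\|\Xi\|\le1$. Suppose that $p\le C'm$ and $\operatorname{Var}(\operatorname{tr}Q\Xi_b)\le C'\|Q\|_F^2$ for all real $Q$. Let $1\le l\le\min\{p,m/2\}$, and let $B_1,\dots,B_l$ be fixed real matrices of norm at most one. Then the average of*
$$p^{-1}\operatorname{tr}(B_1\Xi_{b_1}\cdots B_l\Xi_{b_l})$$
*over all ordered tuples of distinct indices has mean $p^{-1}\operatorname{tr}(B_1\Xi\cdots B_l\Xi)$ and standard deviation at most $C^l/p$, where $C$ depends only on $C'$.*

**Proof.** The formula for the mean follows from independence. Substitute $\Xi_b=\Xi+\Delta_b$. The centred average becomes a sum of $2^l-1$ terms. Each term is an average, over distinct indices, of
$$p^{-1}\operatorname{tr}(B_1'\Delta_{b_1}\cdots B_j'\Delta_{b_j}),\qquad 1\le j\le l,\quad\|B_i'\|\le1.$$
Fix one such term and call it $U$. Let $F(M)=p^{-1}\operatorname{tr}(B_1'M\cdots B_j'M)$, and write $F(M)=\langle\mathsf F,M^{\otimes j}\rangle$ with $\mathsf F$ a symmetric tensor over $\mathbb R^{p\times p}$. Then
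$$U=\binom mj^{-1}\sum_{b_1<\dots<b_j}\langle\mathsf F,\ \Delta_{b_1}\otimes\dots\otimes\Delta_{b_j}\rangle.$$
The summands are orthogonal, and the covariance operator of each $\Delta_b$ has norm at most $C'$. Hence
$$EU^2\le(2C'/m)^j\,j!\,\|\mathsf F\|_F^2.$$

Let $Z$ be a $p\times p$ matrix of independent standard complex Gaussian variables. Distinct monomials in its entries are orthogonal, and $E|Z_{11}|^{2r}=r!$. Since $F$ is a homogeneous polynomial of degree $j$, we obtain the Bargmann–Fock identities
$$j!\,\|\mathsf F\|_F^2=E|F(Z)|^2=j^{-1}E\|\nabla F(Z)\|_F^2,$$
where $\nabla$ is the holomorphic gradient.

The product rule gives $\|\nabla F(Z)\|_F\le jp^{-1/2}\|Z\|^{j-1}$. Applying (F1) to the real and imaginary parts of $Z$ gives $E\|Z\|^{2j-2}\le(Cp)^{j-1}$ for $j\le p$. Therefore
$$EU^2\le jp^{-2}(Cp/m)^j\le C^j/p^2.$$
Summing the standard deviations of the $2^l-1$ terms proves the lemma. ∎
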